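# Beyond mean square: the almost-sure learning rate of decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective number of neighbors of Vogels, Hendrikx and Jaggi explains how gossip lets decentralized SGD use larger learning rates. It is a second-moment quantity, and at noise level $\zeta$ no second-moment guarantee can certify a learning rate above order $\zeta^{-1/2}$, on any graph. We show that the algorithm itself can go much further. We give two regression problems with identical mean-square dynamics. One diverges almost surely above this ceiling. The other converges almost surely at learning rate $\Omega(1/\log\zeta)$ on large bounded-degree expanders. The gain comes from a fractional-moment effective number of neighbors, for which we prove a convergence theorem on arbitrary lazy gossip matrices and heterogeneous strongly convex objectives. For separable objectives in spectral dimension $d_s$, it raises their learning rate from $\zeta^{-2/3}$ to $\zeta^{-2/(d_s+2)}$. This cannot be improved: on every torus, a constant factor more causes almost-sure divergence.

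## 1 Introduction

Averaging with neighbors reduces gradient noise, and less noise permits a larger learning rate. Vogels et al. (2023) quantify this effect for decentralized SGD (D-SGD) without using the spectral gap. Let $L$ be the smoothness of the objective and $\zeta\gg L$ that of a single sample. On large graphs of spectral dimension $d_s>2$, they prove convergence at learning rates of order $(\zeta^2L)^{-1/3}$. We ask how large the learning rate can really be.

*The mean-square ceiling.* A worker applies its stochastic gradient before any neighbor can dilute it. For $L=1$, this alone can make second moments explode once $\eta^2(\zeta-1)>1$. Mean-square theory therefore predicts that better connectivity is of little use beyond spectral dimension two.

*Typical runs.* That prediction can be wrong by an exponential factor. When features are sparse, the second moment is dominated by rare runs in which nearby workers update the same coordinate in quick succession. In a typical run, gossip has spread out each update long before the next one hits it. The table shows learning rates on large graphs for regression with one-hot features in dimension $d$, where $\zeta\asymp d$.

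| Graph | Vogels et al. | Any mean-square bound | Almost surely (this paper) |
|---|---|---|---|
| Torus of dimension $D\ge3$ | $d^{-2/3}$ | $O(d^{-1/2})$ | $\Theta(d^{-2/(D+2)})$ |
| Bounded-degree expander | $d^{-1/2}$ | $O(d^{-1/2})$ | $\Omega(1/\log d)$ |

Our contributions are the following.

- We construct two problems that no second-moment quantity can tell apart, although their largest usable learning rates differ exponentially (Section 3).
- We define an effective number of neighbors of order $\theta\in(1,2]$ and prove convergence in the $\theta$-th moment (Section 4). This goes above the ceiling for separable objectives, sparse isotropic features, and well-conditioned problems of low dimension.
- We prove a matching lower bound (Section 5). For one-hot features on a $D$-dimensional torus with $n$ workers, the almost-sure threshold is $\Theta(\min\{n/d,\ d^{-2/(D+2)}\})$ for all $n$ and $d$.

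The lower bound is the harder part. Exploding moments say nothing about a typical run, so we must show that signed updates cannot cancel each other.

## 2 Related work

**Decentralized SGD.** Koloskova et al. (2020) give the standard rates in terms of the spectral gap. Vogels et al. (2023) replace it by the effective number of neighbors, and we use their algorithm, assumptions and fixed point. Takezawa et al. (2026) improve the noise term using all eigenvalues, while their linear-rate term keeps the gap and the smoothness of single samples. Versini et al. (2026) study the stationary law at learning rates below twice the inverse of that smoothness. The last two works treat the variant that averages after the gradient step. All four control second moments.

**Heavy tails.** The closest work on almost-sure behavior is Gürbüzbalaban et al. (2022). They study the Lyapunov exponent and fractional moments of D-SGD on least squares, and show that it can be stable with infinite variance. Their computable stability condition is $\mathbb E\log\|W-\eta H\|<0$, where $H$ is the sampled Hessian. On our examples it requires $\eta=O(1/d)$, as for training alone. We determine how the threshold grows with the topology.

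**Directed polymers.** With the sign of the gradient reversed, our one-hot recursion is a directed polymer. Moments between one and two are a classical way to go beyond the second-moment regime there (Evans and Derrida, 1992; Camanes and Carmona, 2009). The exponent $1+2/D$ behind our rate also appears in that literature (Viveros, 2021; Berger et al., 2021; Junk, 2022). Those models have positive weights, so their paths do not cancel. Our use of very small moments and of one-variable anti-concentration is in the spirit of Aizenman and Molchanov (1993).

## 3 Measuring collaboration in typical runs

Throughout, the gossip matrix $W\in\mathbb R^{n\times n}$ is symmetric, nonnegative and stochastic, with $w_{ii}\ge\frac12$. We write $p_t(i,j)=(W^t)_{ij}$. We study the iteration from the convergence theorem of Vogels et al.:

$$x_i^{t+1}=\sum_j w_{ij}x_j^t-\eta\nabla f_{\xi_i^t}(x_i^t),\qquad x_i^t\in\mathbb R^d. \tag{1}$$

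### 3.1 Two toy problems with the same second moments

A sample consists of an amplitude $U$, uniform on $[0,2]$, and an independent unit vector $v$. Its loss is

$$f_\xi(x)=\tfrac12\,dU\langle v,x\rangle^2 .$$

In the **dense** problem, $v$ is uniform on the sphere. In the **one-hot** problem, $v$ is a uniformly random coordinate vector. Both have objective $\frac12\|x\|^2$ and satisfy $\mathbb E\|\nabla f_\xi(x)\|^2=\zeta\|x\|^2$ with $\zeta=4d/3$. In the toy problems, all workers start at the same nonzero point.

**Proposition 1.** *Let $d\ge2$. On every graph:*

1. *The two problems have the same $\mathbb E\|x_i^t\|^2$ for all $i,t,\eta$. It grows exponentially if $\eta>(\zeta-1)^{-1/2}$.*
2. *In the dense problem, every worker diverges exponentially almost surely if $\eta\ge C/\sqrt d$, for an absolute constant $C$.*

*Proof.* In both problems, the matrix $\Sigma^t_{ij}=\mathbb E\langle x_i^t,x_j^t\rangle$ satisfies

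$$\Sigma^{t+1}=(W-\eta I)\Sigma^t(W-\eta I)+\eta^2(\zeta-1)\operatorname{diag}(\Sigma^t).$$

The first term is positive semidefinite, which proves the first claim.

For the second, let $u$ be a unit vector whose span contains $\sum_jw_{ij}x_j^t$, and let $u'=x_i^t/\|x_i^t\|$. Projecting (1) orthogonally to $u$ gives

$$\|x_i^{t+1}\|\ge\eta d\cdot U\cdot|\langle v,u'\rangle|\cdot\sqrt{1-\langle v,u\rangle^2}\cdot\|x_i^t\|.$$

By rotation invariance, each of the three random factors is i.i.d. over time. Their expected logarithms are at least $-C$, $-\frac12\log d-C$ and $-C$. The law of large numbers concludes. ∎

So the ceiling is real for dense features. For one-hot features, a heuristic suggests otherwise. An update creates a spike of $\eta d$ times the local error in one coordinate. On a $D$-dimensional torus, the spike covers $\tau^{D/2}$ workers after $\tau$ steps. It is typically hit again when $\tau\cdot\tau^{D/2}\approx d$. Its relative height is then $\eta d/\tau^{D/2}\approx\eta\tau$, so the threshold should be $1/\tau=d^{-2/(D+2)}$.

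### 3.2 The effective number of neighbors of order $\theta$

**Definition 2.** For $\theta\in(1,2]$ and a decay $\gamma\in[0,1)$, define $n_\theta(\gamma)\in[1,n]$ by

$$n_\theta(\gamma)^{1-\theta}=\max_j\ (1-\gamma)\sum_{t\ge0}\gamma^t\sum_i p_t(i,j)^\theta .$$

On vertex-transitive graphs, the quantity $n_W$ of Vogels et al. satisfies $1/n_2=1-\gamma+\gamma/n_W$. Since $p_2(i,i)\ge\frac14$, the two agree within a factor of five. The term $t=0$ forces $n_2\le1/(1-\gamma)$. A smaller $\theta$ gives less weight to the first few steps, and $n_\theta$ can be far larger.

### 3.3 Links to spectral dimension and spectral gap

We say that $W$ has *dimension $d_s\ge1$ with constant $A$* if

$$p_{2t}(j,j)\le A\big(n^{-1}+(t+1)^{-d_s/2}\big)\quad\text{for all }j,t. \tag{2}$$

On a connected vertex-transitive graph, $p_{2t}(j,j)$ is the $2t$-th moment of the spectral measure. Integration by parts then derives (2) from the spectral dimension condition of Vogels et al. A $D$-dimensional torus has $d_s=D$.

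**Lemma 3.** *(a) Under (2), the choice $\theta=1+1/d_s$ gives*

$$n_\theta(\gamma)\ge 4^{-d_s}A^{-1}\min\{n,(1-\gamma)^{-d_s/2}\}.$$

*(b) If $W$ has spectral gap $\alpha$, then for every $\theta$,*

$$n_\theta(\gamma)^{1-\theta}\le n^{1-\theta}+\frac{2(1-\gamma)}{\alpha(\theta-1)}.$$

*Proof.* Jensen's inequality under the law $p_t(\cdot,j)$ gives $\sum_ip_t(i,j)^\theta\le p_{2t}(j,j)^{\theta-1}$, and $z\mapsto z^{\theta-1}$ is subadditive. For (a), use

$$(1-\gamma)\sum_t\gamma^t(t+1)^{-1/2}\le3\sqrt{1-\gamma},$$

which follows by splitting the sum at $t+1=1/(1-\gamma)$. For (b), use $p_{2t}(j,j)\le1/n+e^{-2\alpha t}$ and sum the geometric series. ∎

## 4 Convergence analysis

### 4.1 Notation and assumptions

We keep the assumptions of Vogels et al. Write $\mathrm{Br}_f$ for the Bregman divergence of $f$.

**Assumption A.** Samples are independent across workers and steps, and worker $i$ has $\mathbb Ef_\xi=f_i$. Each $f_\xi$ is convex and $\zeta_\xi$-smooth, with $\mathbb E[\zeta_\xi\mathrm{Br}_{f_\xi}]\le\zeta\,\mathrm{Br}_{f_i}$. Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L\le\zeta$.

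The toy problems satisfy this with $\mu=L=1$. By Proposition 1, going above the ceiling requires more information about the samples. We record it in a parameter $\chi$ and a norm $|\cdot|$ on $\mathbb R^d$, chosen from one of three cases.

- **General.** With no further assumption, $\chi=\sqrt{dL/\mu}$ and $|\cdot|$ is Euclidean.
- **Separable.** If each $f_\xi$ is a sum of functions of single coordinates, $\chi=1$ and $|\cdot|$ is the $\ell^\theta$ norm. This includes one-hot features.
- **Sparse.** In the toy problem where $v$ has $s$ nonzero entries $\pm s^{-1/2}$, with uniform positions and signs, $\chi=s$ and $|\cdot|$ is the $\ell^\theta$ norm.

Let $x^\star$ be the fixed point of the noiseless iteration, so that $x_i^\star=\sum_jw_{ij}x_j^\star-\eta\nabla f_i(x_i^\star)$. It depends on $\eta$, and equals the common minimizer when there is one. Set

$$e^t=x^t-x^\star,\qquad \sigma^\theta=\sum_i\mathbb E|\nabla f_\xi(x_i^\star)-\nabla f_i(x_i^\star)|^\theta .$$

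With $\gamma=1-2\eta L$, our Lyapunov function is

$$\mathcal L(e)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathcal E(W^te),\qquad\text{where}\quad \mathcal E(e)=\sum_i|e_i|^\theta .$$

It is convex. Doubly stochastic matrices do not increase $\mathcal E$, so $2\eta L\,\mathcal E\le\mathcal L\le\mathcal E$.

### 4.2 General convergence result

**Theorem 4.** *Let Assumption A hold, let $\theta\in(1,2]$, and suppose that*

$$\eta\le\frac1{2L},\qquad 32\,\chi^{2-\theta}\left(\frac{\eta\zeta}{n_\theta(\gamma)}\right)^{\theta-1}\le1. \tag{3}$$

*Then, conditionally on the past,*

$$\mathbb E\,\mathcal L(e^{t+1})\le\mathcal L(e^t)-\frac{\eta\mu}4\,\mathcal E(e^t)+\frac{4\eta^\theta\sigma^\theta}{n_\theta(\gamma)^{\theta-1}}. \tag{4}$$

*In particular, if $\sigma=0$, then $\mathbb E\,\mathcal E(e^t)\le(2\eta L)^{-1}e^{-\eta\mu t/4}\mathcal E(e^0)$, and $x^t\to x^\star$ exponentially fast almost surely.*

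When $\sigma>0$, summing (4) bounds the long-run average of $\mathbb E\,\mathcal E(e^t)$ by $16(\eta/n_\theta)^{\theta-1}\sigma^\theta/\mu$.

*Proof.* A separable problem splits into $d$ one-dimensional problems that each satisfy Assumption A. In that case we prove (4) for $d=1$ and sum over coordinates.

**1 - One worker.** Fix a worker $i$ and a point $x$. Put $e=x-x_i^\star$, $g_\xi=\nabla f_\xi(x)-\nabla f_\xi(x_i^\star)$ and $g=\mathbb Eg_\xi$. We claim that some $h\in[\mu/2,L]$ satisfies

$$|e-g/L|\le(1-h/L)|e|,\qquad \mathbb E|g_\xi-g|^\theta\le4\chi^{2-\theta}\zeta^{\theta-1}h|e|^\theta. \tag{5}$$

In the general and one-dimensional cases, assume $e\neq0$ and take $h=\langle g,e\rangle/(2|e|^2)$. Co-coercivity, $|g|^2\le L\langle g,e\rangle$, gives the first inequality. Co-coercivity of $f_\xi$ and Assumption A give

$$\mathbb E|g_\xi-g|^2\le\mathbb E[\zeta_\xi\langle g_\xi,e\rangle]\le2\zeta h|e|^2.$$

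We also have $\mathbb E|g_\xi|\le2\chi h|e|$. For $d=1$ this holds because $g_\xi$ has the sign of $e$. In general, we may assume by mollification that $g_\xi=He$ with $H\succeq0$ and $\mathbb EH\preceq LI$. Then $|He|^2\le\operatorname{tr}(H)\langle He,e\rangle$, and Cauchy–Schwarz gives

$$\mathbb E|g_\xi|\le\sqrt{2dLh}\,|e|\le2\chi h|e|.$$

Hence $\mathbb E|g_\xi-g|\le4\chi h|e|$. The second inequality in (5) now follows from Hölder's inequality $\mathbb EZ^\theta\le(\mathbb EZ)^{2-\theta}(\mathbb EZ^2)^{\theta-1}$.

In the sparse case, $g=e$ and we take $h=1$. Averaging over signs and then positions gives $\mathbb E|\langle v,e\rangle|^\theta\le s^{-\theta/2}(s/d)|e|^\theta$. Also $|v|^\theta=s^{1-\theta/2}$ and $\mathbb EU^\theta\le(4/3)^{\theta-1}$. Thus $\mathbb E|g_\xi|^\theta\le s^{2-\theta}\zeta^{\theta-1}|e|^\theta$, and centering costs at most a factor of four.

**2 - Descent terms.** Apply Step 1 to every worker, and abbreviate $e=e^t$. The conditional mean of $e^{t+1}$ is the convex combination

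$$\bar e=We-\eta g=\gamma\,We+\eta L\,(2W-I)e+\eta L\,(e-g/L).$$

We bound $\mathcal L$ on each part. By definition, $\gamma\mathcal L(We)=\mathcal L(e)-2\eta L\,\mathcal E(e)$. The matrix $2W-I$ is doubly stochastic, so $\mathcal L((2W-I)e)\le\mathcal E(e)$. By (5), $\mathcal L(e-g/L)\le\sum_j(1-h_j/L)|e_j|^\theta$. Convexity gives

$$\mathcal L(\bar e)\le\mathcal L(e)-\eta\sum_jh_j|e_j|^\theta. \tag{6}$$

**3 - Noise terms.** For both of our norms, the parallelogram law implies

$$|u+z|^\theta+|u-z|^\theta\le2|u|^\theta+2|z|^\theta.$$

For centered $z$, Jensen's inequality then yields $\mathbb E|u+z|^\theta\le|u|^\theta+2\mathbb E|z|^\theta$, as in von Bahr and Esseen (1965).

We have $e^{t+1}=\bar e-\eta\varepsilon$, where the $\varepsilon_j=\nabla f_{\xi_j^t}(x_j^t)-\nabla f_j(x_j^t)$ are conditionally independent and centered. Adding them one at a time in each term of $\mathcal L$ gives

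$$\mathbb E\,\mathcal L(e^{t+1})\le\mathcal L(\bar e)+2\eta^\theta n_\theta^{1-\theta}\sum_j\mathbb E|\varepsilon_j|^\theta. \tag{7}$$

Each $\varepsilon_j$ is $g_\xi-g$ plus the noise at $x_j^\star$. So (5) gives

$$\sum_j\mathbb E|\varepsilon_j|^\theta\le8\chi^{2-\theta}\zeta^{\theta-1}\sum_jh_j|e_j|^\theta+2\sigma^\theta .$$

**4 - Combining the bounds.** By (3), the first part of this noise uses at most half of the descent in (6). Since $h_j\ge\mu/2$, we obtain (4). If $\sigma=0$, then $(1-\eta\mu/4)^{-t}\mathcal L(e^t)$ is a nonnegative supermartingale, which gives the last claims. ∎

### 4.3 Main corollaries

**Corollary 5 (Spectral dimension).** *Under (2), there is $c=c(d_s,A)>0$ such that Theorem 4 applies, with $\theta=1+1/d_s$, whenever*

$$\eta\le c\,\chi^{-d_s}\min\left\{\frac n\zeta,\ \frac1L\Big(\frac L\zeta\Big)^{2/(d_s+2)}\right\}.$$

*Proof.* By Lemma 3(a), condition (3) holds if $\eta\le1/(2L)$ and $\eta\zeta\le c'\chi^{-d_s}\min\{n,(\eta L)^{-d_s/2}\}$, for some $c'=c'(d_s,A)$. Solve for $\eta$. ∎

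For bounded $\chi$, the learning rate therefore grows linearly in $n$ up to $n\approx(\zeta/L)^{d_s/(d_s+2)}$. Under the mean-square ceiling, linear growth must stop by $n\approx(\zeta/L)^{1/2}$.

**Corollary 6 (Expanders).** *Let $W$ have spectral gap $\alpha$, and put $R=\zeta/L$. If $R\ge64\chi$ and $n\ge R^2$, then Theorem 4 applies whenever*

$$\eta\le\frac{2^{-12}\,\alpha}{\chi^2L\log R}.$$

*Proof.* Take $\theta-1=\log(64\chi)/\log R$. Since $\eta\zeta\le R$, we have $(\eta\zeta)^{\theta-1}\le64\chi$ and $(\eta\zeta/n)^{\theta-1}\le1/(64\chi)$. By Lemma 3(b), the second expression in (3) is at most

$$32\chi\left(\frac1{64\chi}+64\chi\cdot\frac{4\eta L\log R}{\alpha\log64}\right)\le1. \qquad∎$$

**Time to target.** In the one-hot problem, $\|x\|^\theta\le|x|^\theta\le\sqrt d\,\|x\|^\theta$. For $\epsilon\le1$ and a uniformly chosen worker $i$, Theorem 4 and Markov's inequality give

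$$\mathbb P\big(\|x_i^t\|>\epsilon\|x_i^0\|\big)\le\frac{\sqrt d}{2\eta\epsilon^2}\,e^{-\eta t/4}. \tag{8}$$

On a large bounded-degree expander, $O(\log^2d)$ steps thus give any constant accuracy with probability $0.99$.

In contrast, halving the mean-square error takes $\Omega(\sqrt d)$ steps at every learning rate for which that error stays bounded. This follows from Proposition 1 and $\mathbb Ex_i^t=(1-\eta)^tx_i^0$.

No graph of degree at most $\Delta$ improves on the expander by more than a logarithmic factor. An iterate at time $t$ depends on at most $t(\Delta+1)^t$ samples, so most coordinates remain untouched for $\Omega(\log d)$ steps.

## 5 Almost-sure divergence above the threshold

### 5.1 Statement and preliminaries

Consider the torus $\mathbb Z_m^D$ with $m\ge3$ and $n=m^D$. Each worker has self-weight $\frac12$ and gives weight $\frac1{4D}$ to each neighbor. Define

$$\eta^*=\min\{n/d,\ d^{-2/(D+2)}\}.$$

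In this section, $c$ and $C$ denote positive constants that depend only on $D$.

**Theorem 7.** *In the one-hot problem, if $\eta\ge C\eta^*$, then almost surely*

$$\liminf_{t\to\infty}\ \frac1t\log\max_i\|x_i^t\|>0 .$$

The proof uses two published results.

**Heat kernel bounds.** Let $V(\rho)$ count the workers within graph distance $\rho$ of a given worker. For $\rho\ge1$ we have $V(\rho)\asymp\min\{n,\rho^D\}$. For $t\ge1$ and $\rho=\operatorname{dist}(i,j)\le t$,

$$\frac{c}{V(\sqrt t)}e^{-C_1\rho^2/t}\le p_t(i,j)\le\frac C{V(\sqrt t)}e^{-c\rho^2/t}, \tag{9}$$

with $C_1=C_1(D)\ge1$. These are the Gaussian bounds for the lazy walk on $\mathbb Z^D$ (Delmotte, 1999), summed over the lifts of $j$. They imply (2) with $d_s=D$.

**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $P$ be a polynomial of degree at most $\ell$, let $Q\subset\mathbb R^\nu$ be a convex body, and let $S\subset Q$ have positive measure. Then

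$$\sup_Q|P|\le\big(4\nu\operatorname{vol}Q/\operatorname{vol}S\big)^\ell\sup_S|P|.$$

Hence, if $U_1,\dots,U_\nu$ are independent and uniform on $[0,2]$, and $P(0)\ne0$,

$$\mathbb P\big(|P(U)|\le\epsilon\big)\le4(\nu+1)\big(\epsilon/|P(0)|\big)^{1/\ell}. \tag{10}$$

**One coordinate.** Follow a coordinate with nonzero initial value. Call a site $(t,i)$ *active* if worker $i$ samples this coordinate at step $t$. Sites are active independently, with probability $1/d$. With $k=\eta d$, the coordinate evolves as

$$x^{t+1}=(W-kB^t)x^t.$$

Here $B^t$ is diagonal. Its entry $B(t,i)$ is the amplitude $U$ if the site is active, and zero otherwise.

**Scales.** Put $k^*=d\eta^*=\min\{n,d^{D/(D+2)}\}$ and $\Gamma=\log(k/k^*)$. We assume that $\Gamma$ exceeds a large constant. Let $\delta=1/(2C_1)$ and $r(u)=\min\{u,\sqrt{\delta\Gamma u}\}$. Let $\tau$ be the least positive integer with $\tau V(r(\tau))\ge d$, and write $r=r(\tau)$. Then $\sqrt\tau\le r\le\tau$. Minimality of $\tau$ and volume doubling give

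$$d\le\tau V(r)\le Cd. \tag{11}$$

Moreover,

$$cV(\sqrt\tau)\le k^*\le C\Gamma^{D/2}V(\sqrt\tau). \tag{12}$$

For the left inequality, note that $V(\sqrt\tau)\le n$ and $V(\sqrt\tau)^{1+2/D}\le C\tau V(\sqrt\tau)\le Cd$. For the right one, either $V(r)\ge cn$, or $V(r)^{1+2/D}\ge c\tau V(r)\ge cd$. In both cases $k^*\le CV(r)$, and $r\le\sqrt{\Gamma\tau}$.

**Successors.** The *successor* of $a=(t,i)$ is the earliest active site $b=(t',j)$ with $t'>t+\tau$ and $\operatorname{dist}(i,j)\le r$. Ties are broken by a fixed ordering of the offsets $j-i$. The gain from $a$ to $b$ is

$$G(a)=k\,\big[(W-kB^{t'-1})\cdots(W-kB^{t+1})\big]_{ji}.$$

By (11), the delay $t'-t-\tau$ is geometric with success probability at least $1/(2\tau)$. So $y=(t'-t)/\tau>1$ has each moment bounded by a constant.

### 5.2 Other updates do not cancel the gain

**Lemma 8.** *If $\Gamma\ge C$, then for every fixed site $a$, the variable $\log|G(a)|$ has an integrable negative part and $\mathbb E\log|G(a)|\ge\Gamma/8$.*

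We expand $G$ over paths. Long paths will be small in a moment of order $1/\Gamma$. Short paths form a polynomial of low degree in few variables, which is rarely close to zero.

*Proof.* Take $a=(0,o)$ and condition on its successor $b=(T,j)$, so that $y=T/\tau$. The entries $B(z)$ at times in $(0,T)$ remain independent. Each either keeps its original law or is forced to be zero.

**1 - Path expansion.** For sites $z=(t,i)$ and $z'=(t',i')$ with $t<t'$, put $K(z,z')=k\,p_{t'-t-1}(i,i')$. Expanding the matrix product gives

$$G=\sum_{l\ge0}(-1)^l\sum_{z_1,\dots,z_l}\ \prod_{h=1}^lB(z_h)\prod_{h=0}^lK(z_h,z_{h+1}),$$

where $z_0=a$, $z_{l+1}=b$, and times increase strictly along the path. Since $T-1\ge\tau\ge r$, the bounds (9) and (12) show that the direct path has weight

$$K(a,b)\ge\frac{c\,k\,e^{-C_1\delta\Gamma}}{y^{D/2}V(\sqrt\tau)}\ge c\,e^{\Gamma/2}y^{-D/2}. \tag{13}$$

Let $\lambda\ge\lambda_0$, where $\lambda_0\ge4$ is a large constant, and set $\ell=\lceil6\lambda y/\log\lambda\rceil$. Call a path *short* if $l\le\ell$ and all of $z_1,\dots,z_l$ lie within distance $3\lambda yr$ of $o$. Write $G=N+F$, where $N$ collects the short paths.

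**2 - Long paths.** Consider two sites separated by time $u\ge1$ and distance $\rho$. We have $K=0$ if $\rho>u$. Otherwise, for $\Gamma\ge2D$, the bounds (9) and (12) give

$$K^{1/\Gamma}\le C\max\{1,\tau/u\}^{1/4}\,e^{-c\rho^2/(\Gamma u)} .$$

If $r^2=\delta\Gamma\tau$, completing the square gives $2\rho/r-c\rho^2/(\Gamma u)\le Cu/\tau$. If instead $r=\tau$, the same bound follows from $\rho\le u$. Therefore

$$K^{1/\Gamma}\le\phi(u)\,e^{-2\rho/r},\qquad\text{where}\quad\phi(u)=C(\tau/u)^{1/4}e^{Cu/\tau}.$$

Put $\tilde\phi(u)=\phi(u)e^{-\lambda u/\tau}$ on the positive integers. Comparison with integrals gives

$$\|\tilde\phi\|_1\le C\tau\lambda^{-3/4},\qquad\|\tilde\phi\|_2^2\le C\tau.$$

By (11), we also have $d^{-1}\sum_ie^{-\operatorname{dist}(o,i)/r}\le C/\tau$.

Let $\mathrm{len}$ denote the total spatial length of a path. For $l\ge1$, sum first over the positions of $z_1,\dots,z_l$ and then over their times. Young's convolution inequality gives

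$$
\begin{aligned}
\sum_{z_1,\dots,z_l}d^{-l}e^{\mathrm{len}/r}\prod_{h=0}^lK(z_h,z_{h+1})^{1/\Gamma}
&\le(C/\tau)^l\,\phi^{*(l+1)}(T)\\
&\le(C/\tau)^l\,e^{\lambda y}\,\|\tilde\phi\|_2^2\,\|\tilde\phi\|_1^{l-1}\\
&\le Ce^{\lambda y}\lambda^{-(l-1)/2},
\end{aligned}
$$

provided $\lambda_0$ is large enough.

A path that is not short has $\mathrm{len}\ge3\lambda yr$ or $l>\ell$. The map $z\mapsto|z|^{1/\Gamma}$ is subadditive, and $\mathbb E[B(z)^{1/\Gamma}\mid b]\le1/d$. Hence

$$\mathbb E\big[|F|^{1/\Gamma}\mid b\big]\le Ce^{\lambda y}\big(e^{-3\lambda y}+\lambda^{-\ell/2}\big)\le Ce^{-2\lambda y}. \tag{14}$$

**3 - Short paths.** Condition further on which sites are active. Then $N$ is a polynomial of degree at most $\ell$, with constant term $K(a,b)$. Its variables are the amplitudes of the $\nu$ active sites with times in $(0,T)$ and distance at most $3\lambda yr$ from $o$. By (11),

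$$\mathbb E[\nu\mid b]\le TV(3\lambda yr)/d\le C\lambda^Dy^{D+1}.$$

If $|G|\le\epsilon$, then $|F|\ge\epsilon$ or $|N|\le2\epsilon$. Combining (10), (13) and (14), we get for every $\epsilon>0$

$$\mathbb P(|G|\le\epsilon\mid b)\le C\epsilon^{-1/\Gamma}e^{-2\lambda y}+C\lambda^Dy^{D+1}\big(C\epsilon\,y^{D/2}e^{-\Gamma/2}\big)^{1/\ell}. \tag{15}$$

**4 - The expected logarithm.** Put $X=\Gamma^{-1}\log|G|$. We use (15) twice.

First take $\epsilon=e^{-\Gamma\lambda y}$. For large $\Gamma$, the last parenthesis in (15) is at most $e^{-\Gamma\lambda y/2}$. Since $\ell\le7\lambda y/\log\lambda$, we find for all $\lambda\ge\lambda_0$

$$\mathbb P(X\le-\lambda y\mid b)\le Ce^{-\lambda}+Cy^{D+1}\lambda^{D-\Gamma/14}\le Cy^{D+1}\lambda^{-3}.$$

Integrating over $\lambda$ and then over $b$ gives $\mathbb E[X_-^2]\le C_2$. The constant $C_2$ does not depend on $\Gamma$, $d$ or $m$.

Next take $\epsilon=e^{\Gamma/4}$, and fix $\beta>0$. Choose $y_0$ with $\mathbb P(y>y_0)\le\beta$. Choose $\lambda$ so that the first term of (15) is at most $\beta$. On $\{y\le y_0\}$ the degree $\ell$ is then bounded, so the second term tends to zero as $\Gamma\to\infty$, uniformly in $d$ and $m$. Thus $\mathbb P(X\le\frac14)\le3\beta$ once $\Gamma\ge C(D,\beta)$.

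By Cauchy–Schwarz,

$$\mathbb EX\ge\tfrac14(1-3\beta)-\sqrt{3\beta C_2},$$

which is at least $\frac18$ for small $\beta$. ∎

### 5.3 Proof of Theorem 7

Let $a_0$ be the first active site of worker $o$, and let $a_{l+1}$ be the successor of $a_l=(t_l,i_l)$. Write $G_l=G(a_l)$, and let $U_l$ be the amplitude at $a_l$. Let $X_l=x_{i_l}^{t_l}$ be the value of the coordinate just before that update.

Each $t_l$ is a stopping time. By translation invariance, the pairs $(G_l,t_{l+1}-t_l)$ are therefore i.i.d. Also, $X_l$ and $G_l$ are nonzero almost surely. Indeed, given the active sites, they are polynomials in the amplitudes with nonzero constant terms.

Now condition on the active sites and on all amplitudes other than $U_0,U_1,\dots$. This fixes every $G_l$. The amplitude $U_l$ enters the recursion once, and linearly, so

$$X_{l+1}=-X_l\,G_l\,(U_l-\omega_l),$$

where $\omega_l$ depends only on $U_0,\dots,U_{l-1}$.

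We have $\sup_\omega\mathbb E|U-\omega|^{-1/2}=2$. Successive conditioning and Markov's inequality give

$$\mathbb P\Big(\prod_{l<M}|U_l-\omega_l|\le e^{-2M}\Big)\le(2/e)^M .$$

By Borel–Cantelli, Lemma 8 and the law of large numbers, almost surely

$$\liminf_{M\to\infty}\frac1M\log|X_M|\ge\frac\Gamma8-2\ge1 .$$

It remains to pass to all times. Almost surely, $t_M/M$ has a finite positive limit, and so $t_M-t_{M-1}=o(M)$. One step multiplies $\max_i|x_i^t|$ by at most $1+2k$. For $t_{M-1}\le t\le t_M$, it follows that

$$\max_i|x_i^t|\ge(1+2k)^{-(t_M-t_{M-1})}|X_M|\ge e^{M-o(M)}. \qquad∎$$

### 5.4 Final result and comparison

**Corollary 9.** *Consider the one-hot problem on any $D$-dimensional torus. D-SGD converges exponentially almost surely if $\eta\le c\eta^*$, and diverges exponentially almost surely if $\eta\ge C\eta^*$.*

*At $\eta=c\eta^*$, a given worker reaches relative error $\epsilon\le\frac12$ with probability $0.99$ in $O(\log(d/\epsilon)/\eta^*)$ steps. At any learning rate that does not diverge, halving a given nonzero coordinate with probability above $\frac12$ takes $\Omega(1/\eta^*)$ steps.*

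*Proof.* Corollary 5, Theorem 7 and (8) give all claims but the last. For that one, scale the initial coordinate to $1$. The recursion gives $\mathbb E|x_i^t|\le(1+\eta)^t$, and hence $\mathbb E|x_i^t-1|\le(1+\eta)^t-1$. This is below $\frac14$ for $t\le1/(5\eta)$. Apply Markov's inequality and use $\eta\le C\eta^*$. ∎

The one-hot problem satisfies all assumptions of Vogels et al. On this problem, the exponent $2/3$ that they obtain for $d_s>2$ is the true exponent of the ring. Mean-square analysis can lower it to $1/2$ at best, which is the true exponent of the two-dimensional torus. Every further dimension improves the actual threshold, and Corollary 5 is sharp up to constants for separable objectives on each torus.

## 6 Conclusion

The benefit of a topology is not determined by second moments. Dense and one-hot features have the same mean-square curves, yet on an expander the first needs $\eta=O(d^{-1/2})$ and the second tolerates $\eta=\Omega(1/\log d)$. An effective number of neighbors of fractional order captures this gain, and on tori it gives the exact order of the almost-sure threshold.

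The larger learning rates come with exploding second moments, so the guarantees concern lower moments and typical runs. Our results cover constant learning rates and iteration (1). On expanders we have matched the time to target up to a logarithm, but have not proved divergence above order $1/\log d$. The sharp dependence on intermediate sparsity also remains open.
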